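# Dynamic quantized consensus under DoS attacks: The unquantized level is not a ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ran, Ishii and Xu showed that a zooming quantized controller for scalar agents tolerates as much Denial-of-Service (DoS) as its unquantized version. We show that it can tolerate far more. We consider identical scalar agents with pole $a>1$ and bounded initial states on a connected undirected graph. We keep the controller's equations, and choose only its parameters and the state-space realization of the agent.

With a realization of order six, any prescribed DoS level below 1 can be tolerated on any such graph with rational weights. The zooming-out factor is exactly $a$, and no loss sequence causes overflow. This holds even where the unquantized controller fails for every gain without any attack. The design depends on the graph, uses exact model data and needs a very large quantizer range.

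For realizations of order one we prove a converse. Quantization reduces the required share of successful transmissions by at most a factor of three, relative to the best unquantized gain. It gives no reduction if the zooming-out factor is below $a$. A two-agent example shows that otherwise it can give a strict reduction for a fixed gain.

## I. Introduction

Agents that seek consensus over a wireless network face both limited bandwidth and jamming. Limited bandwidth is usually handled by quantizing a prediction error with a shrinking step [2], [3]. Under the DoS model of [4], the step must also grow during attacks so that the quantizer does not overflow [5].

In [1], the input is set to zero during attacks, which ties the zooming-out factor to the agent's spectral radius. For scalar agents with pole $a$, [1, Proposition 1] uses a factor below $a$ and proves consensus when

$$
\frac1T+\frac{\Delta}{\tau_D}<\frac{-\ln\rho(J)}{\ln a-\ln\rho(J)}. \tag{1}
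$$

The left side is the level of the attack, and $\rho(J)$ is the convergence factor without attack or quantization. The right side is the level tolerated with exact communication.

The analyses in [1]–[3], [5] treat the quantization error as a bounded disturbance of a convergent linear system. They can therefore at best recover the unquantized level. This leaves open whether that level limits the quantized controller itself. We prove the following for scalar agents with $a>1$.

a) Applied to a realization of order six, the controller of [1] tolerates any prescribed level below 1 on any connected undirected graph with rational weights (Theorem 1). The Laplacian eigenratio condition of [3] is not needed. Order two already replaces the eigenratio by its square root (Proposition 1).

b) For order one, (1) is tight if the zooming-out factor is below $a$ or if $\rho(J)\le a/3$. In every case, the required share of successful transmissions is at least one third of that for the best unquantized gain (Theorem 2). Yet (1) can be exceeded even at order one (Proposition 2).

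The closest earlier observation that we know is in [7], where simulations show an adaptive zooming scheme for integrators converging faster than exact communication, without attacks. In [6], all attacks with bounded bursts are tolerated by a different architecture, which adds observer-based local feedback at each agent. Here the input vanishes during attacks and is otherwise a fixed linear function of decoded differences.

The view of a quantizer as more than a noise source goes back to [8]. The proof of Theorem 1 uses three known ideas: finite-time averaging by a polynomial in the Laplacian (see [9]), packing several integers into one by Kronecker substitution (see [10]), and signalling through the plant [11]. Proposition 1 uses the heavy-ball method [12], [13]. Explicit dynamic filters are known to relax the eigenratio condition [14]. In our constructions, the quantizer already present in [1] performs these operations.

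Section II gives the framework. Section III contains the constructions and then the converse for order one. Section IV gives examples, and Section V concludes.

**Notation.** $[\chi]$ is the integer nearest to $\chi$, with ties rounded away from zero. It acts on vectors entrywise. A superscript $+$ denotes the next value of a sequence. The vector $\operatorname{sgn}\phi$ has entries $\pm1$, with $\operatorname{sgn}0=1$.

## II. Framework

**Communication graph.** The graph has $N\ge2$ nodes and is undirected and connected, with weights $a_{ij}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

### A. System description

As in [1, Section III-D], each agent measures its own scalar state, and

$$
x_i(k+1)=ax_i(k)+u_i(k),\qquad a>1,\qquad |x_i(0)|\le C_{x_0},
$$

where $C_{x_0}>0$ is known. Step $k$ takes place at time $k\Delta$. Consensus means that the vector $\delta(k)$ of deviations from the average state tends to zero.

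**Uniform quantizer.** Only the product of the quantizer step and the scaling parameter $\theta$ below matters, so we take the step to be 1. The quantizer $Q_R$ of [1] is then $[\,\cdot\,]$ clipped entrywise to $[-R,R]$, with $R$ a positive integer. It *overflows* if an entry of its input exceeds $R+\frac12$ in modulus. Otherwise its error is at most $\frac12$ in each entry.

### B. Time-constrained DoS

An attack is a collection of intervals and single instants in $[\Delta,\infty)$. Step $k\ge1$ is *lost* for all agents if $k\Delta$ is covered, and is *successful* otherwise. We use the constraints of [4].

**Assumption 1** (frequency). A time window of length $t$ contains at most $\eta+t/\tau_D$ attack onsets.

**Assumption 2** (duration). The attacked part of a window of length $t$ has length at most $\kappa+t/T$.

We call $1/T+\Delta/\tau_D$ the *level*.

**Lemma 1.**

1. At level $\nu<1$, at least $(1-\nu)k-\kappa/\Delta-\eta$ of the first $k$ steps are successful.
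2. Every eventually periodic loss sequence of density $\nu'<\nu\le1$ is produced by an attack of level $\nu$.

*Proof.* Part 1 is [1, Lemma 1]. For part 2, attack only the lost instants. Take $\Delta/\tau_D\in(\nu',\nu)$, $1/T=\nu-\Delta/\tau_D$, and $\eta$ large. ∎

## III. Main results

### A. Control architecture

Choose $B,r\in\mathbb R^n$ with $r^TB=1$, and put $A=aBr^T$. Then $X_i=Bx_i$ satisfies $X_i^+=AX_i+Bu_i$. We call this a *realization of order $n$*. Its extra $n-1$ eigenvalues are zero, so $(A,B)$ is stabilizable and $\rho(A)=a$. The physical agent is unchanged.

The controller of [1], with the state measured, starts from $\tilde X_i(0)=0$, $u_i(0)=0$ and $\theta(0)=\theta_0>0$. At a successful step,

$$
\begin{aligned}
\tilde X_i(k)&=A\tilde X_i(k-1)+\theta(k-1)\,Q_R\!\left(\frac{X_i(k)-A\tilde X_i(k-1)}{\theta(k-1)}\right),\\
u_i(k)&=K\sum_j a_{ij}\big(\tilde X_j(k)-\tilde X_i(k)\big),\qquad \theta(k)=\gamma_1\theta(k-1).
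\end{aligned}\tag{2}
$$

At a lost step,

$$
\tilde X_i(k)=A\tilde X_i(k-1),\qquad u_i(k)=0,\qquad \theta(k)=\gamma_2\theta(k-1). \tag{3}
$$

Here $\gamma_1\in(0,1)$ and $\gamma_2>0$ are the zooming-in and zooming-out factors. A *design of order $n$* is a choice of $B,r,K,\gamma_1,\gamma_2,\theta_0$.

**Definition 1.** A design *tolerates* level $\nu\in(0,1]$ if, for all $\eta,\tau_D,\kappa,T$ of level at most $\nu$, some finite $R$ gives consensus without overflow for all admissible attacks and initial states.

The *unquantized controller* uses $X_i$ in place of $\tilde X_i$. Put

$$
\varrho=\max_{i\ge2}\Big|1-\frac{\lambda_iKB}{a}\Big|,\qquad
\ell(g)=1-\frac{\ln a}{\ln g}\quad(1<g\le\infty).
$$

In the notation of [1], $\rho(J)=a\varrho$, and the right side of (1) is $\ell(1/\varrho)$. Unlike [1], we do not assume $\rho(J)<1$.

Without quantization, mode $i$ is multiplied by $a-\lambda_iKB$ at a successful step and by $a$ at a lost one. By Lemma 1, if $\varrho<1$, levels below $\ell(1/\varrho)$ are tolerated and levels above it are not. If $\varrho\ge1$, consensus fails without attack. Optimizing $KB$ gives the same benchmark for every order:

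$$
\nu_*=\ell(g_*),\qquad g_*=\frac{\lambda_N+\lambda_2}{\lambda_N-\lambda_2}.
$$

If $a\ge g_*$, the unquantized controller fails for every gain even without attack, in agreement with [3].

### B. Dynamics of the multi-agent systems

Define $g=a/\gamma_1$ and

$$
z_i(k)=\frac{x_i(k)}{\theta(k-1)},\qquad y_i(k)=\frac{a\,r^T\tilde X_i(k-1)}{\theta(k-1)},\qquad p_i=z_i-y_i .
$$

Then $z(1)=ax(0)/\theta_0$ and $y(1)=0$, and the quantizer input is $Bp_i$. By (3), a lost step multiplies $z$ and $y$ by $a/\gamma_2$. By (2), a successful step gives

$$
\begin{aligned}
s_i&=Q_R(Bp_i), & m_i&=K(By_i+s_i)/\gamma_1,\\
z^+&=gz-Lm, & y_i^+&=g(y_i+r^Ts_i).
\end{aligned}\tag{4}
$$

Call such a recursion *bounded* if, with $[\,\cdot\,]$ in place of $Q_R$, the vectors $p$ and $Lz$ are bounded uniformly in time and over all starting values $y=0$, $\|z\|_\infty<\frac12$.

**Lemma 2.** Suppose (4) is bounded, $\gamma_2=a$ and $\theta_0>2aC_{x_0}$. Then one finite $R$ prevents overflow under every loss sequence, and every level below $\ell(g)$ is tolerated.

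*Proof.* Lost steps leave $z$ and $y$ unchanged. Hence $Bp_i$ is bounded uniformly over all loss sequences, and we take $R$ above this bound. Since $Lz$ is bounded, $\|\delta(k)\|\le C\theta(k-1)$ for a constant $C$.

After $k$ steps of which $S$ are successful, $\theta(k)=\theta_0a^kg^{-S}$. By Lemma 1 this tends to zero if $a<g^{1-\nu}$, that is, if $\nu<\ell(g)$. ∎

The coefficients in (4) are linked, since $r^TB=1$ and the same $K$ acts on $By_i$ and $s_i$. A coordinate that never leaves the quantizer's dead zone removes both links.

**Lemma 3.** Fix $g>a$, $k_0\in\mathbb R$ and arbitrary $B',r',k'\in\mathbb R^{n-1}$. Suppose that

$$
\begin{aligned}
s_i&=[B'p_i], & m_i&=k_0y_i+k'^Ts_i,\\
z^+&=gz-Lm, & y_i^+&=g(y_i+r'^Ts_i)
\end{aligned}\tag{5}
$$

is bounded. Then (4) is bounded for some design of order $n$ with $\gamma_1=a/g$ and $KB=\gamma_1k_0$.

*Proof.* Choose $\tau>0$ such that $\tau\|p\|_\infty<\frac12$ along all these solutions of (5). Set

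$$
B=\begin{bmatrix}B'\\ \tau\end{bmatrix},\quad
r=\begin{bmatrix}r'\\ (1-r'^TB')/\tau\end{bmatrix},\quad
K=\gamma_1\begin{bmatrix}k'^T& (k_0-k'^TB')/\tau\end{bmatrix}.
$$

Then $r^TB=1$ and $KB=\gamma_1k_0$. By induction, the last quantizer output is always zero and (4) coincides with (5). ∎

### C. Quantized consensus

The dead zone alone already improves on $\nu_*$.

**Proposition 1.** Suppose $\lambda_2<\lambda_N$ and

$$
a<g<g_\circ:=\frac{\sqrt{\lambda_N}+\sqrt{\lambda_2}}{\sqrt{\lambda_N}-\sqrt{\lambda_2}} .
$$

Some design of order two with $\gamma_2=a$ tolerates every level below $\ell(g)$.

*Proof.* Let $\beta=g_\circ^{-2}$ and $\alpha=4/(\sqrt{\lambda_N}+\sqrt{\lambda_2})^2$. In (5), take $B'=1$, $r'=1-\beta$, $k'=g\alpha$ and $k_0=g\alpha/(1-\beta)$. Since $s-p$ is bounded, mode $i$ of $(y,p)$ is a linear system with bounded input and matrix $gM_i$, where

$$
M_i=\begin{bmatrix}1&1-\beta\\ -\alpha\lambda_i/(1-\beta)&\beta-\alpha\lambda_i\end{bmatrix}.
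$$

We have $\det M_i=\beta$. For $i\ge2$, the number $\alpha\lambda_i$ lies between $(1-\sqrt\beta)^2$ and $(1+\sqrt\beta)^2$, so $|\operatorname{tr}M_i|\le2\sqrt\beta$. Hence $\rho(gM_i)=g/g_\circ<1$.

For $i=1$, the $p$-component decouples and has multiplier $g\beta<1$. Thus $p$ and $Lz=L(y+p)$ are bounded. Apply Lemmas 3 and 2. ∎

The main result also uses the periodicity of the rounding error.

**Theorem 1.** Let the graph have rational weights, and let $a>1$ and $0<\nu<1$. There is a design of order six with $\gamma_2=a$ that tolerates level $\nu$. One finite $R$ prevents overflow under every loss sequence.

At each successful step, every agent extracts one base-$g$ digit of its initial state. A pipeline applies to each digit vector a polynomial in $L$ that averages it exactly. All stages of the pipeline are packed into the scalar input, and five roundings unpack them. The displacement caused by this signalling is undone at the next successful step.

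*Proof.* A common factor of the weights can be absorbed in $K$, so let $L$ be an integer matrix. By Lemmas 2 and 3, it suffices to find a bounded recursion (5) with five roundings and $\ell(g)>\nu$. We index its steps by $j\ge1$.

*a) Parameters.* The polynomial $\chi(\lambda)=\prod_{i\ge2}(\lambda_i-\lambda)$ has integer coefficients. Put $D=2N-3$ and

$$
\Pi(\lambda)=\frac{\chi(\lambda)\chi(-\lambda)}{\chi(0)^2}=1+\sum_{q=2}^{D+1}\pi_q\lambda^q .
$$

This polynomial is even, and $L\,\Pi(L)=0$. Let $g$ be a multiple of $2\chi(0)^2$ with $\ell(g)>\nu$. Then $g>a$, and the numbers

$$
c_{D+2-q}=\tfrac12\pi_qg^{q-1},\qquad 2\le q\le D+1,
$$

are integers.

Consider any sequence $d(j)\in\mathbb Z^N$ with $\|d(j)\|_\infty\le(g+1)/2$ and $d(j)=0$ for $j\le0$. Define integer vectors $P_0,\dots,P_D$, all zero at $j=1$, by

$$
P_1^+=-c_1Ld,\qquad P_l^+=-L(P_{l-1}+c_ld)\quad(2\le l\le D),\qquad P_0^+=-LP_D .
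$$

Unrolling this chain, and using $\pi_q=0$ for odd $q$, gives

$$
2gP_0(j)=\sum_{q=2}^{D+1}\pi_qg^qL^qd(j-q). \tag{6}
$$

Each $P_l(j)$ is a fixed linear function of the previous $D+1$ values of $d$. So there is an integer $h\ge2$, depending only on $g$ and $L$, such that always

$$
\|P_l(j)\|_\infty\le(h-1)/2. \tag{7}
$$

Put

$$
c=\sum_{l=1}^Dc_lh^l,\qquad W=\sum_{l=1}^Dh^lP_l,\qquad V=h(W-h^DP_D)+cd,
$$

with $V(0)=0$. The vectors $W$ and $V$ are bounded and integer-valued. The definition of the $P_l$ gives

$$
W(j+1)=-LV(j),\qquad j\ge0. \tag{8}
$$

*b) The design.* Take $k_0=0$ and

$$
B'=\Big(1,\ \frac1{2g},\ \frac1{2gh},\ \frac1{2gh^D},\ \frac1{2gh^{D+1}}\Big)^T .
$$

Let $S_1,\dots,S_5\in\mathbb Z^N$ collect the five rounded values over all agents. Define the linear forms

$$
\hat W=hS_3-h^{D+1}S_5,\qquad \hat V=h(hS_3-h^DS_4)+c(S_1-2gS_2).
$$

Choose $k'$ and $r'$ so that

$$
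\begin{aligned}
m&=2g\,(S_4-hS_5+\hat V-gS_5),\\
(r'^Ts_i)_{i=1}^N&=S_1-2g\hat W-2h^{D+1}\hat V .
\end{aligned}\tag{9}
$$

The coefficients are the same for all agents, as (5) requires.

*c) The quantizer input is bounded.* Put $f(0)=z(1)/g$. For $j\ge1$, put

$$
f(j)=p(j)-[p(j)],\qquad d(j)=gf(j-1)-f(j).
$$

Then $\|f(j)\|_\infty\le\frac12$ and $\|d(j)\|_\infty\le(g+1)/2$. We prove by induction that $d(1),\dots,d(j-1)$ are integer vectors and that

$$
p(j)=gf(j-1)+2g\big(P_0(j)+W(j)+h^{D+1}V(j-1)\big). \tag{10}
$$

This holds for $j=1$. Assume it for $j$. Then $p(j)-gf(j-1)$ is an integer vector, and hence so is $d(j)$.

Divide (10) by $2gh^q$, where $0\le q\le D+1$. By (7), the terms containing $f(j-1),P_0,\dots,P_{q-1}$ have total modulus at most

$$
h^{-q}\Big(\frac14+\frac{h^q-1}{2}\Big)<\frac12
$$

in each entry. The remaining terms are integers. Writing $V_-=V(j-1)$, we obtain

$$
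\begin{gathered}
S_5=V_-,\qquad S_4=P_D+hV_-,\qquad S_3=W/h+h^DV_-,\\
S_2=P_0+W+h^{D+1}V_-,\qquad S_1=d+2gS_2 .
\end{gathered}
$$

Hence $\hat W=W(j)$, $\hat V=V(j)$ and $m=2g(P_D+V-gV_-)$. By (8),

$$
-Lm(j)=2g\big(P_0(j+1)+W(j+1)-gW(j)\big). \tag{11}
$$

By (5) and (9),

$$
p(j+1)=g\big(f(j)+2gW(j)+2h^{D+1}V(j)\big)-Lm(j).
$$

Substituting (11) gives (10) for $j+1$. Thus (10) holds for all $j$, and $p$ is bounded.

*d) The disagreement is bounded.* Let $z'=z-2gW$. By (11),

$$
z'(j+1)=gz'(j)+2gP_0(j+1),\qquad z'(1)=gf(0).
$$

The definition of $d$ gives $g^jf(0)=f(j)+\sum_{t=1}^jg^{j-t}d(t)$. Together with (6), this yields

$$
z'(j)=f(j)+\sum_{t=1}^jg^{j-t}\,\Pi_{j-t}(L)\,d(t),
$$

where $\Pi_q$ is the part of $\Pi$ of degree at most $q$. If $j-t\ge D+1$, then $L\,\Pi_{j-t}(L)=L\,\Pi(L)=0$. Only the last $D+1$ terms of the sum therefore contribute to $Lz'(j)$. So $Lz'$ is uniformly bounded, and so is $Lz$. ∎

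**Remark 1.** Neither the level nor the zooming-out factor in Theorem 1 can be improved. An attack of level 1 can block every step, by covering the $q$-th pair of steps with an interval of length $\Delta(1+2^{-q})$. If $\gamma_2<a$, an initial burst of $M$ losses multiplies the quantizer input by $(a/\gamma_2)^M$, so no single $R$ serves all loss sequences.

**Remark 2.** The design has $KB=0$. With exact communication it would apply no input at all, so all of the control comes from quantization errors. The proof uses the exact values of $a$ and $L$, and $R$ is very large. The theorem determines what the architecture can achieve, and is not proposed as a practical tuning.

### D. Realizations of order one

We now treat the setting of [1, Proposition 1]. After rescaling $K$ and $\theta_0$, we may take $B=r=1$. With $w=y+s$ and $f=z-w$, a successful step without overflow satisfies

$$
z^+=g\Big(z-\frac KaLw\Big),\qquad p^+=g\Big(f-\frac KaLw\Big),\qquad \|f\|_\infty\le\tfrac12 . \tag{12}
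$$

A converse cannot simply assume that the state dominates the quantization error, because $\theta_0$ may be arbitrarily large. We use the dead zone instead.

**Lemma 4.** Let $K\ne0$ and $\mu_i=K\lambda_i/a$. Suppose some $R$ prevents overflow for all admissible initial states when there is no attack. Then:

1. $(g-1)/(g+1)\le\mu_i<2.62$ for all $i\ge2$.
2. If $g\ge3$, then $g\varrho\le1$.

*Proof.* By (12), $Lw$ and $Lz$ are uniformly bounded. Every state $y=0$, $z=z_0$ with $\|z_0\|_\infty<g/2$ is reachable. Indeed, start from $z(1)=g^{-j}z_0$ with $j$ large, so that the first $j$ quantizer outputs vanish.

Fix $i\ge2$ and an eigenvector $\phi$ for $\lambda_i$ with $\|\phi\|_1=1$. Write $\mu=\mu_i$, $G=g|1-\mu|$ and $Z=\phi^Tz$. By (12), $|Z^+|\ge G|Z|-g|\mu|/2$. Hence every reachable state satisfies

$$
(G-1)|Z|\le g|\mu|/2, \tag{13}
$$

since otherwise $|Z|$ would grow geometrically.

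Letting $z_0\to\frac g2\operatorname{sgn}\phi$ in (13) gives $g|1-\mu|\le1+|\mu|$. Since $g>1$, this forces $\mu\ge(g-1)/(g+1)$.

Next take $z_0=\frac12\operatorname{sgn}\phi$. Then $w=\operatorname{sgn}\phi$ and $Z^+=g(\frac12-\mu)$. If $\mu>2$, applying (13) to $Z^+$ gives $(\mu-2)(2\mu-1)\le\mu$. Thus $\mu\le(3+\sqrt5)/2<2.62$, which proves part 1.

For part 2, call a vector $w$ *full* if it occurs at reachable states together with every $f\in(-\frac12,\frac12)^N$. The vector $0$ is full. If $w$ is full, then $z^+$ ranges over the open cube of side $g$ centred at $b=g(I-\frac KaL)w$.

Since $g\ge3$, this cube contains the open unit cell of every $w^+\in gw+\mathbb Z^N$ with $\|w^+-b\|_\infty\le1$. All such $w^+$ are full. Each entry of $w^+-b$ can be chosen in $(0,1]$ or in $[-1,0)$, so we can arrange $|\phi^Tw^+|>G|\phi^Tw|$. If $G>1$, repeating this contradicts the bound on $Lw$. ∎

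**Theorem 2.** Suppose a design of order one tolerates level $\nu$.

1. If $\gamma_2<a$ or $\varrho\le\frac13$, then $\varrho<1$ and $\nu\le\ell(1/\varrho)$.
2. In every case $\nu\le\ell(g_*^3)$, that is, $1-\nu\ge(1-\nu_*)/3$.

*Proof.* Consensus requires $K\neq0$. Fix a periodic loss sequence of rational density $\nu'\in[0,\nu)$. By Lemma 1, it is admissible, also when preceded by a finite burst.

*a) The scaling parameter decays.* We claim that

$$
\gamma_1^{1-\nu'}\gamma_2^{\nu'}<1. \tag{14}
$$

Otherwise $\inf_k\theta(k)>0$ along this sequence. Since $\delta^+=a\delta+u$, consensus gives $u\to0$. The gaps between successful steps are bounded, so $L\tilde X(k)\to0$. At successful steps, therefore,

$$
\theta(k-1)Ls(k)=L\tilde X(k)-aL\tilde X(k-1)\to0 .
$$

As $s(k)$ takes finitely many values, $Ls(k)=0$ eventually. From then on $L\tilde X$ is multiplied by $a$ at each step, so it must vanish. Then $u=0$, and $\delta$ must vanish for the same reason.

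However, $\delta(k)-a^k\delta(0)$ takes finitely many values for each $k$. Only countably many $\delta(0)$ can thus reach zero in finite time. This contradiction proves (14).

*b) The case $\gamma_2<a$.* Suppose $a\varrho^{1-\nu'}>1$. Let $\phi$ be an eigenvector attaining $\varrho$, and choose $x(0)$ with $\phi^Tx(0)\ne0$. Lose the first $M$ steps and then follow the periodic sequence.

After the burst, $|\phi^Tx|=a^{M+1}|\phi^Tx(0)|$. By (14), all later quantization errors are $O(\gamma_2^M)$. Each period thus multiplies $|\phi^Tx|$ by a fixed factor above 1, up to an additive error $O(\gamma_2^M)$. For large $M$ it diverges, which contradicts consensus.

So $a\varrho^{1-\nu'}\le1$ for all rational $\nu'\in[0,\nu)$. This gives $\varrho<1$ and $\nu\le\ell(1/\varrho)\le\nu_*$, which proves both parts in this case.

*c) The case $\gamma_2\ge a$.* Now (14) gives $\nu\le\ell(g)$. By Lemma 4, either $g<3$ or $g\le1/\varrho$. If $\varrho\le\frac13$, both alternatives give $g\le1/\varrho$, which proves part 1.

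For part 2, if $g\ge3$, then $g\le1/\varrho\le g_*$. If $g<3$, write $g=\xi^3$ with $1<\xi<\frac32$. Lemma 4 gives

$$
\frac{\lambda_2}{\lambda_N}=\frac{\mu_2}{\mu_N}\ge\frac1{2.62}\cdot\frac{\xi-1}{\xi+1}\cdot\frac{\xi^2+\xi+1}{\xi^2-\xi+1}\ge\frac{\xi-1}{\xi+1},
$$

because the third factor is at least $19/7$ on $[1,\frac32]$. Hence $\xi\le g_*$ and $g\le g_*^3$. ∎

The design of [1, Proposition 1] has $\gamma_2<a$, so (1) is tight for it. The hypothesis of part 1 cannot be dropped.

**Proposition 2.** Consider two agents joined by an edge of weight 1. Let

$$
0<\epsilon\le\tfrac1{20},\qquad g=1+\epsilon,\qquad 1<a<g,\qquad c=\frac{\epsilon}{1+\epsilon/30}.
$$

Take the order-one design $K=ac/(2g)$, $\gamma_1=a/g$, $\gamma_2=a$, $\theta_0>2aC_{x_0}$. With five quantization levels, it tolerates every DoS level below $\ell(g)$, and $\ell(g)>\ell(1/\varrho)$.

The proof is in the Appendix.

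**Remark 3.** The improvement in Proposition 2 is small, and it is relative to the same gain rather than the best one. Still, Theorem 2 shows that no design with this gain and $\gamma_2<a$ can match it. Tightening the zooming-out factor below $a$ can therefore cost resilience.

## IV. Numerical example

Take $a=1.1$, as in the scalar example of [1], on an unweighted path. Here $\lambda_2/\lambda_N=\tan^2(\pi/2N)$. The table lists tolerable levels obtained from the formulas above.

| $N$ | Unquantized, best gain | Order one, at most | Order two, at least | Order six |
|---|---|---|---|---|
| 4 | 0.725 | 0.909 | 0.891 | any level below 1 |
| 10 | no consensus | 0.367 | 0.701 | any level below 1 |
| 20 | no consensus | none | 0.395 | any level below 1 |

For an explicit instance of Theorem 1, take the path on three nodes and $a=2$. Since $g_*=2$, the unquantized controller fails for every gain. We have $\Pi(\lambda)=1-\frac{10}9\lambda^2+\frac19\lambda^4$.

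The choice $g=18$ gives $(c_1,c_2,c_3)=(324,0,-10)$. From $\|d\|_\infty\le9$ and $\|L\|_\infty=4$ we get $\|P_l\|_\infty\le747936$, so $h=2^{21}$ satisfies (7). With $\gamma_1=1/9$ and $\gamma_2=2$, every level below $\ell(18)\approx0.760$ is tolerated. The resulting bound on $R$ corresponds to about 170 bits.

## V. Conclusions and future research

For scalar agents, the resilience of the controller of [1] depends on the realization to which it is applied. At order one, the required share of successful transmissions is at least a third of the best unquantized share. At order two no such constant exists, since $\ln g_\circ/\ln g_*\sim\sqrt{\lambda_N/\lambda_2}$ as $\lambda_N/\lambda_2\to\infty$. At order six, any level below 1 is attainable on graphs with rational weights.

We have not determined the least order for which Theorem 1 holds, which lies between two and six. The best constant in Theorem 2 and the least quantizer range for a given level also remain open.

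## Appendix

*Proof of Proposition 2.* Since $c<\epsilon$, we have $1/\varrho=g/(g-c)<g$, so $\ell(1/\varrho)<\ell(g)$. By Lemma 2, it remains to bound (12). The idea is that the dead zone has a copy where the input equals one quantizer step, and this copy acts as a barrier.

Put $\zeta=\epsilon/30$, so that $\epsilon=c(1+\zeta)$. Define

$$
v=\frac{w_2-w_1}2,\quad U=\frac1c-v,\quad e_1=-f_1,\quad e_2=f_2,\quad \bar e=\frac{e_1+e_2}2,\quad E=U-\bar e .
$$

Then $E=1/c-(z_2-z_1)/2$. With $\omega_i=\epsilon e_i+cU$, equation (12) gives

$$
E^+=gE-cU-\zeta=(g-c)U-g\bar e-\zeta,\qquad e_i^+\equiv e_i+\omega_i\pmod 1 .
$$

Let $\hat e_i\in(-0.4,0.6]$ be congruent to $e_i$ modulo 1, and put $H=E+(\hat e_1+\hat e_2)/4$. We show that $H\ge0.37$ at every step. Initially $v=0$ and $U>20$, so this holds. Assume it at some step. Then $E\ge0.07$ and $U\ge-0.43$.

*Case a) $U\ge1.5$.* Since $g-c>1$, we have $H^+\ge1.5-0.525-\zeta-0.2>0.37$.

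In the other two cases $U<1.5$, so $\omega_1,\omega_2<0.1$.

*Case b) $\hat e_i+\omega_i\le0.6$ for both $i$.* Then $\hat e_i^+\ge\hat e_i+\omega_i$, and

$$
H^+-H\ge\tfrac12\epsilon E+\tfrac12c\zeta U-\zeta\ge0.035\epsilon-1.02\zeta>0 .
$$

*Case c) $\hat e_i+\omega_i>0.6$ for some $i$.* Then $\hat e_i>0.5$, so $e_i\le-0.4$ and $\bar e\le0.05$. Also $\omega_i>0$, so $cU>0.4\epsilon$ and $U>0.4$.

For both $l=1,2$ we have $\hat e_l^+\ge e_l$. This is clear if $e_l\le-0.4$. Otherwise $0<\omega_l<0.1$, so $\hat e_l^+=e_l+\omega_l$. Therefore

$$
H^+\ge U-(g-\tfrac12)\bar e-\zeta\ge0.4-0.0275-0.0017>0.37 .
$$

The induction is complete, and $v\le1/c+\frac12$ at every step. Exchanging the agents gives $|v|\le1/c+\frac12$. Hence $Lz$ is bounded, and $\|p^+\|_\infty\le g/2+c|v|<2.5$. So $R=2$ suffices. ∎
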